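\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tq}{\tilde{\mathbf{q}}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\Viol}{Viol}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Scenario design with Lyapunov certificates:\\ rare-event guarantees for real parameters\\ from complex samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
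\maketitle

\begin{abstract}
The scenario with certificates method gives each sampled plant its own Lyapunov function, and uses on the order of $1/\epsilon$ plants to reach violation probability $\epsilon$. We show that far fewer plants suffice if complex Gaussian noise is added to the sampled real parameters. We assume that the certificates are quadratic Lyapunov functions satisfying a norm condition, that the plant is polynomial in its parameters, and that their law satisfies a logarithmic Sobolev inequality. The set of certified plants need not be convex.

With noise of relative size $b$, about $\epsilon^{-1/(1+b^2)}$ samples suffice whenever the sampled program is feasible. For $b^2=\ln(1/\epsilon)$ the sample size does not depend on $\epsilon$. For a given number of design variables, it never depends on the plant order or on the number of parameters. The constraints must be tightened by a margin, which enters only through its logarithm.

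We also prove that the exponent is optimal among stability tests that only evaluate spectral radii, for many Gaussian parameters and small margins. In this setting the exponent is determined by the imaginary perturbations that a design tolerates, and tolerance of larger real perturbations does not improve it. The results are applied to robust static anti-windup synthesis.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{nti-windup} compensators protect linear control loops against actuator saturation, and for a known plant they can be computed from linear matrix inequalities (LMIs) \cite{GT05,HTZ06}. When the plant has constant uncertain parameters, asking one Lyapunov function to serve all plants is conservative. Formentin, Dabbene, Tempo, Zaccarian and Savaresi \cite{FDTZS}, developing an idea of Oishi \cite{Oishi}, avoided this with the \emph{scenario with certificates} (SwC) method. They sample plants at random, give each its own Lyapunov function, and share only the compensator. The bounds of the scenario approach \cite{CC06,CG08} then hold with no contribution from the size of the certificates.

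These bounds are proportional to $1/\epsilon$, where $\epsilon$ is the accepted probability of violation. The main example of \cite{FDTZS} takes about five hours at $\epsilon=10^{-2}$. At $\epsilon=10^{-9}$ the same bound asks for about $3\cdot10^{10}$ plants, each with its own matrix variables.

For constraints that are affine in the uncertainty, Nemirovski and Shapiro \cite{NS06} overcame this obstacle by sampling from an amplified distribution. Their argument uses the convexity of the set of parameters at which a design is feasible. That set is convex for an affine family with a common Lyapunov function. With plant-dependent Lyapunov functions it can have holes, and amplified samples can miss them. Later reductions require heavy tails \cite{BZZ24}, or are asymptotic as $\epsilon\to0$ and require bilinear or asymptotically homogeneous constraints \cite{CDLS24,CDLS26}. We know of no such reduction for general plant-dependent Lyapunov certificates.

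The first part of this paper (Section~\ref{sec:swc}) provides one. The uncertain parameters are real, but we impose the constraints at \emph{complex} values of them. The observation behind SwC is that eliminating the certificate preserves convexity in the design. We use a second property: it also preserves the maximum principle in the parameters. As a result, a plant that fails cannot be isolated in the complex domain. At every scale, a definite fraction of its complex perturbations fails a slightly tighter test.

Theorem~\ref{thm:transfer} turns this into a nonasymptotic bound on the real violation probability. It holds for polynomial parameter dependence and for distributions with a logarithmic Sobolev inequality. Theorem~\ref{thm:design} gives the resulting design method. For example, if the noise is of order $\sqrt{\ln(1/\epsilon)}$ times the size of the uncertainty, then
\begin{equation}\label{eq:headline}
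N\ge 12\Bigl(1+2\ln\frac{5d}{\alpha}\Bigr)^2\Bigl(n_\theta+\ln\frac1\delta\Bigr)
\end{equation}
samples suffice. Here $n_\theta$ is the number of design variables, $1-\delta$ is the confidence, $d$ is the polynomial degree, and $\alpha$ is the margin by which the constraints are tightened.

The price is that the design must tolerate the noise, since otherwise the sampled program is infeasible. Theorem~\ref{thm:lower} shows that, for black-box stability tests with many Gaussian parameters and small margins, no method has a better exponent at the same price. In particular, amplification of the real parameters alone cannot replace complex noise in that setting.

The second part (Sections~\ref{sec:aw} and~\ref{sec:ex}) shows that the regional anti-windup conditions used in \cite{FDTZS} fit this framework, and illustrates the bounds.

The analytic tools have a long history. The logarithm of the spectral radius is subharmonic by a theorem of Vesentini \cite{Ves68}. Our Lemma~\ref{lem:max} is a minimum principle in the spirit of Kiselman \cite{Kis78}, and its proof uses spectral factorization as in complex interpolation \cite{CCRSW}. Lemma~\ref{lem:thick} uses Carleman's method \cite{Car33}. The probabilistic step uses hypercontractivity \cite{Gro75} in the form given by Kook and Vempala \cite{KV25}. Related moment inequalities for holomorphic functions of complex Gaussian variables go back to Janson \cite{Jan83}. Packard and Pandey \cite{PP93} added complex perturbations to real parameters for a different purpose, namely to make the structured singular value continuous.

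\subsection*{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\|\cdot\|_{\rm sp}$ the spectral norm, and $\|\cdot\|_2$ the $\mathcal L_2$ norm of a signal.
\item $Z^*$ is the conjugate transpose of $Z$, $Z_{[k]}$ is its $k$th row, and $\He Z=Z+Z^*$.
\item $\ln^+t=\max\{\ln t,0\}$, and $\Ent(F)=\E[F\ln F]-\E F\,\ln\E F$.
\item Random parameter vectors are in bold. The vectors $\bg,\bg',\bg''$ are standard Gaussian in $\R^p$, independent of each other and of everything else.
\end{itemize}
Standard facts on subharmonic functions can be found in \cite{Ran95}.

\section{Scenario with certificates and complex samples}\label{sec:swc}

\subsection{The scenario approach with certificates}

Let $\Theta\subset\R^{n_\theta}$ be convex and compact, and let $\Xi$ be convex. For each $q$, let $f(\theta,\xi,q)$ be jointly convex in the design $\theta\in\Theta$ and the certificate $\xi\in\Xi$. Given independent samples $q^{(1)},\dots,q^{(N)}$ from any fixed distribution, the SwC program is
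\begin{equation}\tag{SwC}\label{eq:swc}
\min_{\theta,\xi_1,\dots,\xi_N}c^T\theta\quad\text{s.t.}\quad f(\theta,\xi_i,q^{(i)})\le0,\ \ i\le N.
\end{equation}
We call it \emph{regular} if, for every finite set of samples, it is either infeasible or attains its optimum at a unique $\theta$. Measurability of the solution is assumed, as usual in this literature.

The next result is \cite[Theorem~1]{FDTZS}, with infeasibility treated as in \cite{Cal10} and with the explicit bound of \cite{ATLR15}.

\begin{proposition}\label{prop:swc}
Let \eqref{eq:swc} be regular, let $\eta,\delta\in(0,1)$, and let
\begin{equation}\label{eq:N}
N\ge\frac{\e}{(\e-1)\,\eta}\Bigl(n_\theta+\ln\frac1\delta\Bigr).
\end{equation}
With probability at least $1-\delta$, either \eqref{eq:swc} is infeasible, or its solution admits a certificate for a new sample with probability at least $1-\eta$.
\end{proposition}

\subsection{A maximum principle for Lyapunov certificates}

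Choosing a quadratic Lyapunov function $|Tx|^2$ amounts to choosing state coordinates. For a complex realization $M$ with $n$ states and an invertible $T\in\C^{n\times n}$, write
\[
M=\begin{bmatrix}A&B\\C&D\end{bmatrix},\qquad
T\cdot M=\begin{bmatrix}TAT^{-1}&TB\\CT^{-1}&D\end{bmatrix}.
\]
A norm on the complex vector space of realizations of a given size is \emph{admissible} if $\|V\cdot M\|=\|M\|$ for every unitary $V$.

\begin{assumption}\label{as:cert}
For each $\theta\in\Theta$ we are given an admissible norm $\|\cdot\|_\theta$ and a realization $M(\theta,q)$. The entries of $M(\theta,q)$ are polynomials in $q\in\C^p$ of total degree at most $d$, where $d\ge1$.
\end{assumption}

We say that the plant $q$ is \emph{certified} for the design $\theta$ if
\begin{equation}\label{eq:rho}
\rho(\theta,q):=\inf_T\|T\cdot M(\theta,q)\|_\theta<1.
\end{equation}
The certificate $T$ may depend on $q$ in any way and may be arbitrarily ill conditioned. For $M=A$ with the spectral norm, $\rho$ is the spectral radius. For a full realization with the spectral norm, \eqref{eq:rho} is the discrete-time bounded real lemma. Continuous time and saturation are treated in Section~\ref{sec:aw}. As an infimum of continuous functions, $\rho(\theta,\cdot)$ is upper semicontinuous, and hence measurable.

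We use the factorization theorem of Wiener and Masani \cite{WM57} in the following form. Let $P$ be a measurable positive definite matrix function on the unit circle, with $P$ and $P^{-1}$ bounded. Then $P=F^*F$ almost everywhere, where $F$ and $F^{-1}$ are bounded and holomorphic in the unit disc.

\begin{lemma}\label{lem:max}
Under Assumption~\ref{as:cert}, for all $\theta\in\Theta$ and $x,y\in\C^p$, the function $\psi(\zeta)=\ln\rho(\theta,x+\zeta y)$ is subharmonic on $\C$ or identically $-\infty$. Moreover,
\begin{equation}\label{eq:growth}
\psi(\zeta)\le d\ln^+|\zeta|+\text{const}.
\end{equation}
\end{lemma}

\begin{proof}
Put $M(\zeta)=M(\theta,x+\zeta y)$. Taking $T=I$ gives \eqref{eq:growth}, and $\psi$ is upper semicontinuous. It remains to prove the sub-mean inequality. After an affine change of $\zeta$, it is enough to do so on the unit circle.

Let $g$ be a polynomial with $\psi<\re g$ on the circle. At each point of the circle some $T$ satisfies $\|T\cdot M(\zeta)\|_\theta<|\e^{g(\zeta)}|$, and the same $T$ works on a surrounding arc. By compactness, this inequality holds on the whole circle for a piecewise constant $T(\zeta)$ with finitely many values.

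Factor $T^*T=F^*F$ as above. Then $FT^{-1}$ is unitary almost everywhere on the circle. By admissibility, the bounded holomorphic function
\[
\zeta\mapsto\e^{-g(\zeta)}\bigl(F(\zeta)\cdot M(\zeta)\bigr)
\]
has boundary values of norm at most one. Its value at $0$ is their mean, so it also has norm at most one. Using $F(0)$ as a certificate gives $\psi(0)\le\re g(0)$.

Finally, $\re g(0)$ is the mean of $\re g$ over the circle. Since $\psi$ is upper semicontinuous, its mean is the infimum of these numbers over all such $g$.
\end{proof}

Thus the certificates of the plants on a circle produce, by spectral factorization, a certificate for the plant at the center. Random sampling can only establish that \emph{most} surrounding plants are certified, so we need a quantitative version. For $\alpha,\lambda\in(0,1]$ define $\kappa$ by
\begin{equation}\label{eq:kappa}
\frac1\kappa=1+\frac2\lambda\ln\frac{5d}{\alpha}.
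\end{equation}
Note that $\kappa<1/4$.

\begin{lemma}\label{lem:thick}
Let $\psi$ be subharmonic on $\C$, satisfy \eqref{eq:growth}, and have $\psi(0)\ge\alpha$. If $(\sigma,\varphi)$ is uniform on $[0,\lambda]\times[0,2\pi]$, then
\[
\Pr\{\psi(\e^{\sigma+i\varphi})>0\}\ge\kappa .
\]
\end{lemma}

\begin{proof}
Suppose that the probability is less than $\kappa$.

\emph{Step 1: smoothing.} The standard mollifications $\psi_j$ are smooth and subharmonic, satisfy \eqref{eq:growth}, and decrease to $\psi$. Hence $\Pr\{\psi_j>\alpha/10\}<\kappa$ for some $j$. Choose a smooth, convex, nondecreasing function $\chi$ that vanishes on $(-\infty,\alpha/10]$ and satisfies
\[
t-\alpha/5\le\chi(t)\le\max\{t,0\}.
\]
Then $v=\chi(\psi_j)$ is smooth, nonnegative and subharmonic. It satisfies \eqref{eq:growth}, and $v(0)\ge4\alpha/5$. Let $k(\sigma)$ be the fraction of the circle $|\zeta|=\e^\sigma$ on which $v>0$. The mean of $k$ over $[0,\lambda]$ is less than $\kappa$.

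\emph{Step 2: an upper bound on $v$.} Choose $\sigma_0\in[0,\lambda]$ with $k(\sigma_0)<1/4$. Put $r=\e^{\sigma_0}$, and let $m$ be the maximum of $v$ on $|\zeta|=r$. On $|\zeta|>r$, the function $v-d\ln(|\zeta|/r)$ is subharmonic and bounded above. It is therefore dominated by the Poisson integral of its boundary values.

On $|\zeta|=3r$ the Poisson kernel is at most $2$, so $v\le d\ln3+m/2$ there. The maximum principle gives $m\le2d\ln3$. Since the Poisson integral never exceeds $m$, it follows that
\begin{equation}\label{eq:upper}
v\le d\,(2\ln3+3/2)<4d\quad\text{on }|\zeta|=\e^{\lambda+1/2}.
\end{equation}

\emph{Step 3: a lower bound on the growth of $v$.} Regard $v$ as a function of $(\sigma,\varphi)$, and let $\langle\cdot\rangle$ denote the mean over $\varphi$. Set $J(\sigma)=\langle v^2\rangle^{1/2}$. Then $J\ge v(0)>0$, and in particular $k>0$. Because $v^2$ is subharmonic, $J^2$ is nondecreasing and convex in $\sigma$.

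From $v_{\sigma\sigma}\ge-v_{\varphi\varphi}$ and integration by parts,
\[
JJ''+J'^2=\langle v_\sigma^2\rangle+\langle vv_{\sigma\sigma}\rangle\ge\langle v_\sigma^2\rangle+\langle v_\varphi^2\rangle .
\]
The Cauchy--Schwarz inequality gives $J'^2\le\langle v_\sigma^2\rangle$. Hence $JJ''\ge\langle v_\varphi^2\rangle$.

Put $K=J^2+JJ'$ and $\omega=1/(2k)$. If $k(\sigma)<1$, then $v$ is positive on arcs of length at most $2\pi k$ and vanishes at their ends. Wirtinger's inequality gives $\langle v_\varphi^2\rangle\ge\omega^2J^2$, and so
\[
K'-(2\omega-1)K\ge\bigl(J'-(\omega-1)J\bigr)^2+JJ'\ge0 .
\]
If $k(\sigma)=1$, we still have $K'\ge0$. Thus $K'\ge(1/k-1)K$ in both cases. Integrating, and applying Jensen's inequality to $1/k$, we obtain
\[
K(\lambda)\ge(4\alpha/5)^2\,\e^{\lambda(1/\kappa-1)}=16d^2 .
\]
On the other hand, $K=J^2+\frac12(J^2)'$. Convexity of $J^2$ and \eqref{eq:upper} give $K(\lambda)\le J(\lambda+\frac12)^2<16d^2$, a contradiction.
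\end{proof}

\subsection{Complex scenarios}

The uncertain parameter is a real random vector $\bq\in\R^p$. The violation probability of a design is
\[
\Viol(\theta)=\Pr\{\rho(\theta,\bq)\ge1\}.
\]

\begin{assumption}\label{as:lsi}
The law of $\bq$ satisfies the logarithmic Sobolev inequality with constant one. That is, $\Ent(\phi(\bq)^2)\le2\,\E|\nabla\phi(\bq)|^2$ for all locally Lipschitz, square integrable $\phi$.
\end{assumption}

The value of the constant only fixes the units of $\bq$. The assumption holds for the standard Gaussian law \cite{Gro75} and is preserved by $1$-Lipschitz maps. It therefore holds also for the uniform law on $[-1,1]^p$.

The following result is \cite[Theorem~1.2]{KV25}. We recall its short proof.

\begin{proposition}\label{prop:hyper}
Let Assumption~\ref{as:lsi} hold, and let $\phi\ge0$ be bounded and measurable. For $r>1$ and $t>0$, put $r_t=1+(r-1)(1+t)$. Then
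\[
\bigl\|\E[\phi(\bq)\mid\bq+\sqrt t\,\bg]\bigr\|_{L^{r_t}}\le\|\phi(\bq)\|_{L^r}.
\]
\end{proposition}

\begin{proof}
By adding a constant and letting it tend to zero, we may take $\phi$ bounded away from zero. Let $\pi_t$ be the density of $\bq+\sqrt t\,\bg$, and let $\phi_t$ be the conditional expectation. Both $\pi_t$ and $\phi_t\pi_t$ solve the heat equation. Hence, for a constant exponent $a$,
\[
\frac{d}{dt}\int\phi_t^a\pi_t=-\frac{a(a-1)}2\int\phi_t^{a-2}|\nabla\phi_t|^2\pi_t .
\]
It follows that the derivative of $\ln\|\phi_t\|_{L^{r_t}(\pi_t)}$ is a positive multiple of
\[
\Ent_{\pi_t}(\phi_t^{r_t})-2(1+t)\int|\nabla\phi_t^{r_t/2}|^2\pi_t .
\]
This is nonpositive, because logarithmic Sobolev constants are subadditive under convolution. By Jensen's inequality, the limit of the norm as $t\to0$ is at most $\|\phi(\bq)\|_{L^r}$.
\end{proof}

Fix a noise level $b>0$ and a spread $\lambda\in(0,1]$. A \emph{complex scenario} is the random vector
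\begin{equation}\label{eq:sample}
\tq=\bq+b\,\e^{\sigma}(\bg+i\bg'),
\end{equation}
where $\sigma$ is uniform on $[0,\lambda]$ and independent of the rest. Generating it requires one sample of $\bq$ and no knowledge of its density. Given $\epsilon\in(0,1)$ and a margin $\alpha\in(0,1]$, define $\eta$ by
\begin{equation}\label{eq:eta}
\sqrt{\ln\frac1\eta}=\sqrt{\frac{\ln(1/\epsilon)}{1+b^2}}+\sqrt{\ln\frac1\kappa},
\end{equation}
with $\kappa$ as in \eqref{eq:kappa}. We can now state the main result.

\begin{theorem}[From complex to real violation]\label{thm:transfer}
Under Assumptions~\ref{as:cert} and~\ref{as:lsi}, every $\theta\in\Theta$ satisfies
\[
\Pr\{\rho(\theta,\tq)>\e^{-\alpha}\}\le\eta\quad\Longrightarrow\quad\Viol(\theta)\le\epsilon .
\]
\end{theorem}

\begin{proof}
Fix $\theta$ satisfying the hypothesis, and write $V=\Viol(\theta)$. We may assume that $V>0$. Let
\begin{align*}
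\mathcal A&=\{x\in\R^p:\rho(\theta,x)\ge1\},\\
\mathcal B&=\{q\in\C^p:\rho(\theta,q)>\e^{-\alpha}\}.
\end{align*}
We estimate $\Pr\{\bq\in\mathcal A,\ \tq\in\mathcal B\}$ from both sides.

Let $x\in\mathcal A$ and $y\in\C^p$. By Lemma~\ref{lem:max}, the function $\alpha+\ln\rho(\theta,x+\zeta y)$ satisfies the hypotheses of Lemma~\ref{lem:thick}. Hence $x+\e^{\sigma+i\varphi}y\in\mathcal B$ with probability at least $\kappa$. Now take $y=b(\bg+i\bg')$, whose law is unchanged by the factor $\e^{i\varphi}$. Averaging over $y$ and then over $x$ gives
\begin{equation}\label{eq:low}
\Pr\{\bq\in\mathcal A,\ \tq\in\mathcal B\}\ge\kappa V .
\end{equation}

For the upper bound, put $\mathbf y=\bq+b\bg$. The joint law of $(\bq,\tq)$ is unchanged if we generate $\tq$ as
\[
\tq=\mathbf y+b\sqrt{\e^{2\sigma}-1}\,\bg''+ib\,\e^\sigma\bg' .
\]
Then $\bq$ and $\tq$ are independent given $\mathbf y$. Let $r>1$ and $r'=1+(r-1)(1+b^2)$. H\"older's inequality and Proposition~\ref{prop:hyper} give
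\begin{align}
\Pr\{\bq\in\mathcal A,\ \tq\in\mathcal B\}
&=\E\bigl[\Pr\{\bq\in\mathcal A\mid\mathbf y\}\,1_{\mathcal B}(\tq)\bigr]\nonumber\\
&\le V^{1/r}\,\eta^{1-1/r'}.\label{eq:high}
\end{align}

Write $\eta=\e^{-\mu^2}$ and $\kappa=\e^{-\nu^2}$, so that $\mu>\nu>0$. Choose $r'=\mu/(\mu-\nu)$. Then
\[
\eta^{1-1/r'}=\e^{-\mu\nu},\qquad r-1=\frac{\nu}{(1+b^2)(\mu-\nu)} .
\]
Combining \eqref{eq:low} and \eqref{eq:high} gives $V^{(r-1)/r}\le\e^{-\nu(\mu-\nu)}$. Since $r>1$, we conclude that
\[
V\le\exp\bigl(-(1+b^2)(\mu-\nu)^2\bigr)=\epsilon .\qedhere
\]
\end{proof}

Theorem~\ref{thm:transfer} is a deterministic statement about every design. It can therefore be applied to a design that was chosen from the samples. We say that a jointly convex constraint $f$ \emph{represents the margin $\alpha$} if, for all $\theta\in\Theta$ and $q\in\C^p$,
\[
\exists\,\xi:\ f(\theta,\xi,q)\le0\iff\exists\,T:\ \|T\cdot M(\theta,q)\|_\theta\le\e^{-\alpha}.
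\]

\begin{theorem}[SwC with complex samples]\label{thm:design}
Let Assumptions~\ref{as:cert} and~\ref{as:lsi} hold. Let $f$ represent the margin $\alpha$, and let \eqref{eq:swc} be regular. Solve \eqref{eq:swc} with $N$ independent complex scenarios \eqref{eq:sample}, where $N$ satisfies \eqref{eq:N} and $\eta$ is given by \eqref{eq:eta}. With probability at least $1-\delta$, either the program is infeasible or its solution $\hat\theta$ satisfies
\[
\Viol(\hat\theta)\le\epsilon .
\]
If $\lambda=1$ and $1+b^2\ge\ln(1/\epsilon)$, the sample size \eqref{eq:headline} is sufficient.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:swc}, with probability at least $1-\delta$, either the program is infeasible or $\hat\theta$ satisfies the hypothesis of Theorem~\ref{thm:transfer}. This proves the first claim. For the second, \eqref{eq:eta} gives
\[
\ln(1/\eta)\le\bigl(1+\sqrt{\ln(1/\kappa)}\bigr)^2\le2+2\ln(1/\kappa).
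\]
Thus $1/\eta\le\e^2/\kappa^2$, and $\e^3/(\e-1)<12$.
\end{proof}

When all other quantities are fixed and $\epsilon\to0$, the sample size in Theorem~\ref{thm:design} is $\epsilon^{-1/(1+b^2)+o(1)}$.

\begin{remark}[Validation without convexity]\label{rem:valid}
Theorem~\ref{thm:transfer} does not use convexity in $\theta$. Suppose that a design has been obtained by any method. Accept it if $\rho\le\e^{-\alpha}$ at $\lceil\eta^{-1}\ln(1/\delta)\rceil$ fresh complex scenarios. A design with $\Viol(\theta)>\epsilon$ is then accepted with probability at most $\delta$.
\end{remark}

\begin{remark}[Other parameter dependence]
Suppose that $M$ is polynomial in a vector of coefficients that is itself a Lipschitz function of $\bq$. That vector, divided by its Lipschitz constant, satisfies Assumption~\ref{as:lsi}. It can be used as the parameter, and the noise is then added to the coefficients.
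\end{remark}

\subsection{Conservatism and optimality}

The complex scenarios lie, with high probability, in a set of the form
\[
\mathcal T(L,\ell)=\{q\in\C^p:\ |\re q|\le L,\ |\im q|\le\ell\}.
\]
Suppose that $\bq$ is standard Gaussian, and put $\Delta=\sqrt p+\sqrt{2\ln(2N/\delta)}$. By Gaussian concentration, with probability at least $1-\delta$ all $N$ scenarios lie in
\begin{equation}\label{eq:tube}
\mathcal T\bigl(\sqrt{1+b^2\e^{2\lambda}}\,\Delta,\ b\,\e^{\lambda}\Delta\bigr).
\end{equation}
On this event, every design with $\rho<\e^{-\alpha}$ on the set \eqref{eq:tube} is feasible for the sampled program, so its cost bounds $c^T\hat\theta$ from above. The next result gives a sufficient condition in terms of real plants only.

\begin{proposition}\label{prop:real}
Let Assumption~\ref{as:cert} hold, and let $\alpha'>0$. If $\rho(\theta,x)\le\e^{-\alpha-\alpha'}$ for all real $x$ with $|x|\le2L$, then $\rho(\theta,\cdot)<\e^{-\alpha}$ on $\mathcal T(L,L\alpha'/d)$.
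\end{proposition}

\begin{proof}
Let $x+iy$ lie in that set, and put $H=d/\alpha'$. The function $\psi(\zeta)=\alpha+\alpha'+\ln\rho(\theta,x+\zeta y)$ is nonpositive on $[-H,H]$. By Lemma~\ref{lem:max} and the maximum principle, it is at most $d$ times the Green function of $\C\setminus[-H,H]$ with pole at infinity. Hence $\psi(i)\le d\operatorname{arsinh}(1/H)<\alpha'$.
\end{proof}

Could another method use fewer samples while asking no more of the design? Or could it ask only for real robustness, as in \cite{NS06}? We answer both questions in a black-box model for the simplest problem, which is stability analysis of an affine family.

Let $\bq$ be standard Gaussian in $\R^p$. Let $A(q)$ be an affine matrix function of any order with real coefficients, and write $\rho_A(q)$ for its spectral radius. A \emph{test} is a randomized procedure that evaluates $\rho_A$ at no more than $N$ adaptively chosen points of $\C^p$, and then accepts or rejects. It is \emph{valid} if, with probability at least $2/3$, it
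\begin{itemize}
\item rejects whenever $\Pr\{\rho_A(\bq)\ge1\}>\epsilon$;
\item accepts whenever $\rho_A\le\e^{-\alpha}$ on $\mathcal T(L,b\sqrt p)$.
\end{itemize}
A typical real parameter has norm about $\sqrt p$, so $b$ measures the imaginary tolerance relative to the uncertainty. The queries may lie anywhere in $\C^p$.

\begin{theorem}[The optimal exponent]\label{thm:lower}
Let $b\ge0$, and let $\epsilon$ be so small that $\beta:=\sqrt{2\ln(1/(6\epsilon))}-2\ge1$. Suppose that
\[
p\ge(\beta+2)^3,\quad L\ge2\sqrt{(1+b^2)p},\quad 0<\alpha\le(L+b\sqrt p)^{-6}.
\]
Then every valid test has
\begin{equation}\label{eq:lower}
N\ge\frac1{61}\exp\Bigl(\frac{\beta^2}{2(1+b^2)}\Bigr).
\end{equation}
If moreover $b$ is fixed, $\epsilon\to0$, and $\ln(1/\alpha)=\epsilon^{-o(1)}$, then the least $N$ for which a valid test exists is
\[
N=\epsilon^{-1/(1+b^2)+o(1)} .
\]
\end{theorem}

\begin{proof}
As in oracle lower bounds for convex bodies \cite{BGKKLS}, we hide the instability in a random direction. Let $a$ be uniform on the unit sphere of $\R^p$, and put
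\[
t=\frac{\beta}{1+b^2},\quad K=\frac{t\beta}2,\quad L'=L+b\sqrt p,\quad m=L'^6 .
\]
Define the quadratic polynomials
\[
G_a(q)=\beta-a^Tq+\frac t2\Bigl(\frac{q^Tq}p-1\Bigr),\qquad P_a=1-\frac{t\,G_a}m .
\]

\emph{Step 1: $P_a(\bq)\ge1$ with probability greater than $\epsilon$.} By rotation, take $a$ to be the first coordinate vector. Consider the event that $\beta+1\le\bq_1\le\beta+2$ and $\sum_{j\ge2}\bq_j^2\le p-1$. On it,
\[
G_a(\bq)\le-1+\frac{t(\beta+2)^2}{2p}<0 .
\]
A chi-squared variable is below its mean with probability at least $1/2$. So the event has probability at least
\[
\frac{\e^{-(\beta+2)^2/2}}{2\sqrt{2\pi}}=\frac{3\epsilon}{\sqrt{2\pi}}>\epsilon .
\]

\emph{Step 2: a moment bound.} Let $q=x+iy\in\mathcal T(L,b\sqrt p)$. We have $t\le\beta\le L'$, $L'\ge5$ and $\beta/p\le1/27$. Therefore
\[
|G_a(q)|\le\tfrac52L'+\tfrac1{54}L'^2\le L'^2,
\]
and $t^2|G_a(q)|^2\le m$. The inequality $|1-\zeta|^2\le\exp(-2\re\zeta+|\zeta|^2)$ then gives
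\[
|P_a(q)|^m\le\exp\bigl(\tfrac12-t\re G_a(q)\bigr).
\]
Since $\re q^Tq=|x|^2-|y|^2\ge|x|^2-b^2p$, we also have
\[
-t\re G_a(q)\le-K+t\,a^Tx-\frac{t^2|x|^2}{2p}.
\]
The uniform law on the sphere satisfies $\E_a\e^{ta^Tx}\le\e^{t^2|x|^2/(2p)}$. The terms in $x$ therefore cancel, and
\begin{equation}\label{eq:moment}
\E_a|P_a(q)|^m\le\e^{1/2-K}\quad\text{on }\mathcal T(L,b\sqrt p).
\end{equation}

\emph{Step 3: two families that look alike.} The quantity $(\E_a|P_a(q)|^m)^{1/m}$ is a seminorm of the vector $(1,q,q^Tq)$. A seminorm in finite dimension can be approximated, within any factor greater than one, by the largest modulus of finitely many linear functionals. Hence there are finitely many polynomials $R_j$ of degree at most two such that, for all $q\in\C^p$,
\begin{equation}\label{eq:mask}
\begin{aligned}
\max_j|R_j(q)|^m&\ge\e^{K-3}\,\E_a|P_a(q)|^m,\\
\max_j|R_j(q)|^m&\le\e^{K-5/2}\,\E_a|P_a(q)|^m .
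\end{aligned}
\end{equation}
The polynomials $P_a$ have real coefficients, so we may take the list $(R_j)$ to be closed under conjugation of coefficients.

Every polynomial $R$ of degree at most two can be written as $v^Tw$ with affine vector functions $v$ and $w$. The affine matrix
$\left[\begin{smallmatrix}0&v^T\\w&0\end{smallmatrix}\right]$
then has spectral radius $|R|^{1/2}$. Let $A_0$ be the direct sum of these matrices for the $R_j$. Let $A_a$ be $A_0$ with one more block, for $P_a$. A constant similarity turns each pair of conjugate blocks into a block with real coefficients.

By \eqref{eq:moment} and \eqref{eq:mask}, $\rho_{A_0}\le\e^{-1/m}\le\e^{-\alpha}$ on $\mathcal T(L,b\sqrt p)$. A valid test must therefore accept $A_0$. By Step~1, it must reject every $A_a$. However, for each fixed $q\in\C^p$, Markov's inequality and \eqref{eq:mask} give
\[
\Pr\nolimits_a\{\rho_{A_a}(q)\ne\rho_{A_0}(q)\}\le\e^{3-K}.
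\]

Run the test on $A_0$ and on $A_a$ with the same internal randomness. The queries made on $A_0$ are independent of $a$, and the two runs agree unless one of these queries receives different answers. Thus $N\e^{3-K}\ge1/3$. Since $3\e^3<61$, this proves \eqref{eq:lower}.

\emph{Step 4: the matching test.} We have $\beta^2/2=(1+o(1))\ln(1/\epsilon)$, so only the upper bound remains. Let $b>0$ and fix $\lambda\in(0,1]$. Use the test of Remark~\ref{rem:valid} with noise level $b\e^{-2\lambda}$ and $\delta=1/3$. It rejects as required. Since $\ln(1/\kappa)=o(\ln(1/\epsilon))$, it uses
\[
N=\epsilon^{-1/(1+b^2\e^{-4\lambda})+o(1)}
\]
samples. In particular $\ln N=o(p)$. For small $\epsilon$, the corresponding set \eqref{eq:tube} is therefore contained in $\mathcal T(L,b\sqrt p)$, so the test also accepts as required. Now let $\lambda\to0$. For $b=0$, the same argument applies to $\lceil2/\epsilon\rceil$ samples of $\bq$ without noise.
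\end{proof}

The exponent does not involve $L$. For $b=0$ it equals one. Thus a test that accepts every family with margin $\alpha$ on a real ball needs almost $1/\epsilon$ evaluations, however large the ball is, provided that $\alpha$ is as small as in the theorem. Some upper bound on $\alpha$ is necessary, because by Proposition~\ref{prop:real} a large real margin produces imaginary tolerance. The two bounds meet for small margins because Lemma~\ref{lem:thick} depends on $\alpha$ only logarithmically.

\section{Anti-windup compensator design}\label{sec:aw}

Consider a linear plant and controller with inputs saturated at levels $\bar u_1,\dots,\bar u_{n_u}$. A static anti-windup gain $D_{aw}$ is driven by $\dz(u)=u-\sat(u)$. As in \cite{FDTZS}, the closed loop has the form
\begin{equation}\label{eq:cl}
\begin{aligned}
\dot x&=Ax+(B_d+B_vD_{aw})\dz(u)+B_ww,\\
u&=C_ux+(D_{ud}+D_{uv}D_{aw})\dz(u)+D_{uw}w,\\
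z&=C_zx+(D_{zd}+D_{zv}D_{aw})\dz(u)+D_{zw}w .
\end{aligned}
\end{equation}
Throughout this section, all matrices other than $D_{aw}$ are real polynomials of degree at most $d$ in the constant parameter $q$.

\subsection{$\mathcal L_2$ gain minimization}

The design is $\theta=(\gamma^2,X,U)$. It ranges over a compact convex set on which $\gamma^2>0$ and $U\succ0$ is diagonal. The certificate is $\xi=(Q,Y)$ with $Q\succ0$. Define
\[
\setlength{\arraycolsep}{2pt}
\Psi=\begin{bmatrix}
AQ&B_dU+B_vX&B_w&0\\
C_uQ+Y&D_{ud}U+D_{uv}X-U&D_{uw}&0\\
0&0&-\frac12I&0\\
C_zQ&D_{zd}U+D_{zv}X&D_{zw}&-\frac{\gamma^2}2I
\end{bmatrix}.
\]
The following condition comes from \cite{GT05,HTZ06}; see \cite[Propositions~2 and~3]{FDTZS}.

\begin{proposition}\label{prop:aw}
Let $q$ be real and $s>0$. Suppose that real matrices $Q\succ0$ and $Y$ satisfy
\begin{equation}\label{eq:lmi}
\He\Psi\prec0,\qquad
\begin{bmatrix}Q&Y_{[k]}^*\\Y_{[k]}&\bar u_k^2/s^2\end{bmatrix}\succeq0,\quad k\le n_u .
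\end{equation}
Then, with $D_{aw}=XU^{-1}$, the loop \eqref{eq:cl} is well posed and its origin is locally exponentially stable. Moreover, $\|z\|_2\le\gamma\|w\|_2$ whenever $x(0)=0$ and $\|w\|_2\le s$.
\end{proposition}

To obtain a norm condition, we replace the half-plane in \eqref{eq:lmi} by a large disc. Fix $h>0$ and put $S=\diag(Q,U,I,\gamma^2I)$. For complex $q$, allow $Q$ to be Hermitian and $Y$ to be complex. At a level $\varrho>0$, consider the constraints
\begin{subequations}\label{eq:tight}
\begin{align}
\begin{bmatrix}\varrho S&S+h\Psi\\(S+h\Psi)^*&\varrho S\end{bmatrix}&\succeq0,\label{eq:tight1}\\
\begin{bmatrix}Q&Y_{[k]}^*\\Y_{[k]}&\varrho^2\bar u_k^2/s^2\end{bmatrix}&\succeq0,\quad k\le n_u .\label{eq:tight2}
\end{align}
\end{subequations}
These are LMIs jointly in $\theta$ and $\xi$. The design $\theta$ remains real.

\begin{lemma}\label{lem:aw}
There are $M(\theta,q)$ and $\|\cdot\|_\theta$ satisfying Assumption~\ref{as:cert} with the following properties.
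\begin{enumerate}
\item The LMIs \eqref{eq:tight} have a solution $(Q,Y)$ with $Q\succ0$ if and only if $\|T\cdot M(\theta,q)\|_\theta\le\varrho$ for some $T$.
\item If $q$ is real and $\rho(\theta,q)<1$, then \eqref{eq:lmi} has a real solution with $Q\succ0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Q=(T^*T)^{-1}$ and $E=YT^*$, and let
\[
\Gamma_T=\diag(T,U^{-1/2},I,\gamma^{-1}I).
\]
Then $\Gamma_TS\Gamma_T^*=I$. Let $\Psi_0$ be the value of $\Psi$ at $Q=I$ and $Y=0$. Define
\[
M(\theta,q)=I+h\,\Gamma_I\Psi_0\Gamma_I^*,
\]
and regard its first diagonal block as the state matrix. Let $Z(E)$ be the matrix whose $(2,1)$ block is $hU^{-1/2}E$ and whose other blocks vanish. Since $QT^*=T^{-1}$, block multiplication gives
\[
\Gamma_T(S+h\Psi)\Gamma_T^*=T\cdot M(\theta,q)+Z(E).
\]
Thus \eqref{eq:tight1} says that $\|T\cdot M+Z(E)\|_{\rm sp}\le\varrho$. By a Schur complement, \eqref{eq:tight2} says that $s|E_{[k]}|/\bar u_k\le\varrho$. The first property therefore holds with
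\[
\|M\|_\theta=\min_E\max\Bigl\{\|M+Z(E)\|_{\rm sp},\ \max_k\frac{s|E_{[k]}|}{\bar u_k}\Bigr\}.
\]
This is a norm on a complex vector space, because $Z$ is complex linear. It is also admissible. Indeed, for unitary $V$,
\[
V\cdot(M+Z(E))=V\cdot M+Z(EV^{-1}),
\]
and this operation changes neither the spectral norm nor the row norms of $E$.

If $\rho(\theta,q)<1$, then \eqref{eq:tight} is feasible for some $\varrho<1$. Hence $\|I+h\Gamma_T\Psi\Gamma_T^*\|_{\rm sp}<1$, which forces $\He\Psi\prec0$. So $(Q,Y)$ satisfies \eqref{eq:lmi}. For real $q$ its complex conjugate does too, and their average is a real solution.
\end{proof}

\begin{theorem}[Rare-event anti-windup synthesis]\label{thm:aw}
Let $\bq$ satisfy Assumption~\ref{as:lsi}, and choose $N$ as in Theorem~\ref{thm:design}. Minimize $\gamma^2$ subject to \eqref{eq:tight} with $\varrho=\e^{-\alpha}$ at $N$ independent complex scenarios, using a separate certificate $(Q_i,Y_i)$ for each. Assume that this program is regular.

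With probability at least $1-\delta$, either the program is infeasible or the gain $D_{aw}=XU^{-1}$ that it returns has the following property. With probability at least $1-\epsilon$ over the real parameter $\bq$, all conclusions of Proposition~\ref{prop:aw} hold with the optimal $\gamma$.
\end{theorem}

\begin{proof}
By the first part of Lemma~\ref{lem:aw}, the constraints represent the margin $\alpha$. Theorem~\ref{thm:design} therefore applies and gives $\Viol(\hat\theta)\le\epsilon$. The second part of the lemma and Proposition~\ref{prop:aw} then apply to every certified real plant.
\end{proof}

\begin{remark}[The cost of the tightening]
Suppose that a certificate satisfies \eqref{eq:lmi} at a real or complex plant. Choose $c_1,c_2>0$ such that $\He\Psi\preceq-2c_1S$ and $\|S^{-1/2}\Psi S^{-1/2}\|_{\rm sp}\le c_2$. For $h\le c_1/c_2^2$,
\[
\|I+hS^{-1/2}\Psi S^{-1/2}\|_{\rm sp}^2\le1-hc_1 .
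\]
The same certificate therefore satisfies \eqref{eq:tight} with $\varrho=\e^{-\alpha}$ for every $\alpha\le hc_1/2$, once $s$ is replaced by $\e^{-\alpha}s$. Admitting certificates with a large ratio $c_2/c_1$ affects the sample size only through $\ln(c_2/c_1)$.
\end{remark}

\subsection{Optimized domain of attraction}

Now let $w=0$ and $s=1$, and keep only the first two block rows and columns of $\Psi$ and $S$. Under \eqref{eq:lmi} and $Q\succeq\bar Q\succ0$, the ellipsoid $\{x:x^T\bar Q^{-1}x\le1\}$ lies in the domain of attraction \cite{GT05}. Take $\theta=(\bar Q,X,U)$, maximize the trace of $\bar Q$, and add the constraint $\varrho^2Q\succeq\bar Q$ to \eqref{eq:tight}.

The new constraint says that $\|T\bar Q^{1/2}\|_{\rm sp}\le\varrho$. Append to $M$ an input block column with $\bar Q^{1/2}$ in the state rows and zeros below. Replace $\|\cdot\|_\theta$ by its maximum with the spectral norm of that column. This norm is again admissible, and the proof of Lemma~\ref{lem:aw} goes through unchanged. Theorem~\ref{thm:aw} therefore holds for this program too, with the conclusion that the ellipsoid lies in the domain of attraction with probability at least $1-\epsilon$.

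\section{Examples}\label{sec:ex}

\subsection{A failure that real samples miss}

Let $\bq$ be a scalar standard Gaussian variable, and consider the discrete-time system with state matrix
\[
A(q)=1+h(\epsilon^2-q^2).
\]
For small $h>0$, it fails to be asymptotically stable on $[-\epsilon,\epsilon]$ and is asymptotically stable at all other real points with $|q|\le\sqrt{2/h}$. A real sample finds the interval with probability about $0.8\epsilon$. Amplifying the sample makes this less likely.

In the complex plane, $\re A(q)>1$ whenever $|\im q|\ge|\re q|$. A complex scenario therefore reveals the failure with probability at least
\[
\frac2\pi\arctan\frac b{\sqrt{1+b^2}},
\]
whatever the values of $\epsilon$ and $h$.

\subsection{Sample sizes}

Take $n_\theta=5$ and $\delta=10^{-6}$, as in the first example of \cite{FDTZS}, but ask for $\epsilon=10^{-9}$. With real samples, Proposition~\ref{prop:swc} asks for $3.0\cdot10^{10}$ plants. For $d=\lambda=1$, Theorem~\ref{thm:design} gives approximately the following sizes.

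\begin{center}
\begin{tabular}{c||c|c|c}
&$b=2$&$b=5$&$b=10$\\\hline
$\alpha=10^{-3}$&$3.4\cdot10^7$&$2.5\cdot10^4$&$3.1\cdot10^3$\\
$\alpha=10^{-9}$&$2.5\cdot10^8$&$9.9\cdot10^4$&$9.8\cdot10^3$
\end{tabular}
\end{center}

Dividing the margin by a million changes each entry by less than a factor of ten. These numbers are evaluations of the bound, and no simulation is reported. The noise levels are substantial, and whether a particular loop tolerates them is decided by solving the sampled program.

\section{Conclusions}

Plant-dependent Lyapunov certificates destroy convexity in the uncertain parameters, but they obey a maximum principle. For polynomial families whose parameters satisfy a logarithmic Sobolev inequality, this is enough to obtain rare-event guarantees from few scenarios, provided that the scenarios are complex and the design tolerates them. The method covers the regional anti-windup synthesis of \cite{FDTZS} and needs no parameterization of the Lyapunov function.

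For black-box stability tests with many real Gaussian parameters and small margins, the exponent $1/(1+b^2)$ is optimal. The lower bound does not cover methods that inspect the plant matrices, or families of bounded order. Whether such information permits a better trade-off remains open.

\end{document}
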